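\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\DeclareMathOperator*{\Argmin}{Arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A conditional-gradient-based augmented Lagrangian method with
root-exponential convergence on generic constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+h$ under smooth convex inequality constraints and
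affine equality constraints, where $f$ is smooth and convex and the convex function
$h$ is accessed through a linear minimization oracle. Augmented Lagrangian methods
built from plain conditional gradient steps are known to converge at the rate
$\mathcal O(1/\sqrt k)$, and at nearly $\mathcal O(1/k)$ on strongly convex sets.
We show that such steps can achieve a rate faster than every polynomial. Our method
repeatedly resets the penalty parameter to a very small value and lets it grow back
geometrically. It is deterministic and stores a fixed number of vectors. For every
semialgebraic $h$ and almost every linear cost and feasible right-hand side, the
objective error and the constraint violation after $k$ oracle calls are
$\mathcal O(\exp(-\sqrt k/\log k))$, without knowledge of any regularity constant.
Sufficiently small constant parameters give $\mathcal O(\exp(-\gamma\sqrt k))$ for
some $\gamma>0$. The same rates hold for trace-constrained semidefinite programs with
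a unique, strictly complementary primal--dual solution of any rank. On every problem
with a KKT point, the averaged iterates retain the rate $\mathcal O(1/\sqrt k)$ up to
logarithmic factors.
\end{abstract}

\section{Introduction}

The classical reason for preferring augmented Lagrangian (AL) methods
\cite{Hest,Powell} to penalty methods is their speed on well-posed problems. With a
bounded penalty parameter, they converge linearly when the solution is Lipschitz
stable under perturbations of the data \cite{Rock76}. This theory requires the
subproblems to be solved to a small relative error.

Conditional gradient (CG) methods are poorly suited to that requirement. Their steps
are cheap, since each needs one linear minimization and one convex combination. But
they zigzag when the solution lies inside a proper face \cite{CC}, so a fixed
relative accuracy becomes more and more expensive as the solution is approached. In
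this paper we ask how much of the classical speed can nevertheless be recovered for
the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x)+h(x)\quad\text{s.t.}\quad
g_1(x),\dots,g_{m_0}(x)\le0,\quad g_{m_0+1}(x)=\dots=g_m(x)=0 .
\end{equation}
Here $f$ and the inequality constraints are smooth and convex, the equality
constraints are affine, and $h$ is a closed convex function with bounded domain. A
\emph{linear minimization oracle} (LMO) returns a minimizer of $\ip c\cdot+h$ for any
$c\in\R^n$. See Assumption~\ref{assu} for details.

For affine constraints, CG+AL methods were developed in \cite{Gidel,LLM,YFC}. The
method of \cite{YFC}, which underlies the semidefinite programming solver of
\cite{YTFUC}, has a proven rate of $\mathcal O(1/\sqrt k)$ and an observed rate of
about $\mathcal O(1/k)$. For nonlinear constraints, the rate $\mathcal O(1/\sqrt k)$
was obtained in \cite{LRZ}; see also \cite{CLMR}. Our starting point is the work of
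Wang, Pong and Woodstock \cite{WPW}, who combined CG steps with an increasing penalty
parameter in a single-loop AL method. They proved the rate $\mathcal O(1/\sqrt k)$ in
general. On strongly convex sets, under a lower bound on the gradient of the
Lagrangian, they improved it to $\mathcal O(k^{-2/3})$ for the short stepsize and to
nearly $\mathcal O(1/k)$ for open-loop stepsizes.

Linear rates are available if one uses more than plain CG steps. On polytopes one can
store an active set \cite{LJJ,Gidel} or minimize over faces \cite{GM}. On the
spectrahedron there are special away and pairwise steps \cite{Garber}, and steps of
this kind have been used inside a primal--dual method \cite{PW}. The ellipsoid method
\cite{GLS} applies to general sets, but it stores a matrix and slows down with the
dimension. Closest in spirit to our result is the randomized subgradient method of
Davis and Jiang \cite{DJ}, which locally minimizes a generic semialgebraic function
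to accuracy $\epsilon$ with $\mathcal O(\log^3(1/\epsilon))$ subgradients. When $f$
and $g$ are affine, an LMO call evaluates a subgradient of the dual of
\eqref{problem}. For nonlinear data it does not. Two questions therefore remain.
\begin{enumerate}[\rm (i)]
\item Can a CG+AL method that uses only the LMO and stores only $\mathcal O(n+m)$
numbers solve \eqref{problem} at a rate faster than every power of $1/k$?
\item Can one method do so on typical problems over general sets, including sets such
as the spectrahedron that are flat in some directions and curved in others?
\end{enumerate}

We show that the answer to both is yes. Below, $k$ counts LMO calls, and all rates
refer to both the objective error and the constraint violation.
\begin{enumerate}[\rm (i)]
\item We propose a CG+AL method with a \emph{sawtooth penalty}. On every problem with
a KKT point, its averaged iterates converge at the rate $\mathcal O(\log^2k/\sqrt k)$
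(Theorem~\ref{thm-global}).
\item Under a regularity assumption at the solution, the same method converges from
any starting point at the rate $\mathcal O(\exp(-\sqrt k/\log k))$. With small enough
constant parameters, the rate is $\mathcal O(\exp(-\gamma\sqrt k))$, so that
$\mathcal O(\log^2(1/\epsilon))$ LMO calls give accuracy $\epsilon$
(Theorem~\ref{thm-rate}). The main new ingredient is Proposition~\ref{prop-sweep},
which shows that a geometric sweep of the penalty parameter avoids the cost of
zigzagging.
\item The regularity assumption holds for almost every linear cost and feasible
right-hand side whenever $h$ is semialgebraic or is the indicator function of a
strongly convex set (Theorem~\ref{thm-generic}). This covers polytopes, spectrahedra,
nuclear norm balls and group norm balls. It also holds for trace-constrained
semidefinite programs with a unique, strictly complementary KKT point
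(Proposition~\ref{prop-sdp}).
\end{enumerate}
Our method updates its multipliers once per sweep, so it is not single-loop in the
strict sense of \cite{WPW}. Its storage and its work per LMO call are of the same
order as for single-loop methods.

Several ingredients are borrowed. The multiplier update is the
forward-reflected-backward step of Malitsky and Tam \cite{MT}. Replacing a proximal
step by CG steps goes back at least to \cite{LZ}, and short steps are paired with a
growing penalty in \cite{WPW}. We use the linear convergence mechanism of CG at
interior solutions \cite{GuM,BT}, a splitting of the space in the style of
\cite{LOS}, and a stratification argument in the style of \cite{BDL}.

Section~\ref{sec-pre} collects notation, assumptions and basic facts on CG steps.
Section~\ref{sec-alg} presents the method and its global convergence.
Section~\ref{sec-rate} proves the root-exponential rate, and
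Section~\ref{sec-generic} shows that its hypotheses are generic.

\section{Notation and preliminaries}\label{sec-pre}

All norms are Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$.
Let $Z:=\R^{m_0}_+\times\R^{m-m_0}$, with projection $\Pi$ and normal cone
$\mathcal N_Z$. We write $g:=(g_1,\dots,g_m)$ and denote the optimal value of
\eqref{problem} by $L^*$. The error of $y\in\dom h$ is
\[
\err(y):=\max\{|f(y)+h(y)-L^*|,\ \|\Pi g(y)\|\}.
\]
With $\ell(x,z):=f(x)+\ip z{g(x)}$, define
\[
\cK(x,z):=(\nabla_x\ell(x,z),\,-g(x)),\qquad
T(x,z):=\cK(x,z)+\partial h(x)\times\mathcal N_Z(z).
\]
The KKT points of \eqref{problem} are the zeros of $T$.

\begin{assumption}[Standing assumptions]\label{assu}\leavevmode
\begin{enumerate}[\rm (i)]
\item The functions $f,g_1,\dots,g_m$ are convex on $\R^n$ with locally Lipschitz
gradients, and $g_{m_0+1},\dots,g_m$ are affine.
\item The function $h$ is proper, closed and convex, and $\dom h$ has diameter at
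most a known constant $D>0$. Values of $h$ and an exact LMO are available.
\item There is a KKT point $(x^*,z^*)$. We put $c^*:=\nabla_x\ell(x^*,z^*)$.
\end{enumerate}
\end{assumption}

Under (i) and (ii), $\cK$ is monotone on $\R^n\times Z$ and Lipschitz on bounded
sets, and $T$ is maximal monotone \cite{Rock76,RW}. The set of possible LMO outputs
and the gap function are
\[
F(c):=\Argmin_v\{\ip cv+h(v)\},\qquad G(c,y):=\ip cy+h(y)-d(c)\ge0,
\]
where $d(c):=\min_v\{\ip cv+h(v)\}$. The function $G$ is lower semicontinuous, convex
in $y$, and $D$-Lipschitz in $c$ for $y\in\dom h$. Expanding the definition shows
that, whenever $\bar x\in F(\bar c)$,
\begin{equation}\label{three}
G(c,y)=G(\bar c,y)+\ip{c-\bar c}{y-\bar x}+G(c,\bar x).
\end{equation}
This applies in particular to $(\bar c,\bar x)=(c^*,x^*)$. We also use the
Br{\o}ndsted--Rockafellar theorem \cite{BR} in the following form:
\begin{equation}\label{BR}
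G(c,y)\le\eta\ \Longrightarrow\ \text{there are $c'$ and $y'\in F(c')$ with }
\|c'-c\|\le\sqrt\eta,\ \ \|y'-y\|\le\sqrt\eta .
\end{equation}

\subsection{The augmented Lagrangian function}

We give $h$ its own copy $y$ of the variable and attach a multiplier $c$ and a
penalty parameter $\lambda>0$ to the constraint $y=x$. The resulting AL function is
\[
\ell(x,z)+h(y)+\ip c{y-x}+\tfrac\lambda2\|y-x\|^2 .
\]
For fixed $z$, $c$ and $x=p$, it equals, up to a constant,
\[
\varphi_\lambda(y):=h(y)+\ip cy+\tfrac\lambda2\|y-p\|^2 .
\]
Put $H_\lambda:=\varphi_\lambda-\min\varphi_\lambda$. If $\hat y$ minimizes
$\varphi_\lambda$ and $\hat c:=c+\lambda(\hat y-p)$, then $\hat y\in F(\hat c)$, and
hence
\begin{equation}\label{H-id}
H_\lambda(y)=G(\hat c,y)+\tfrac\lambda2\|y-\hat y\|^2 .
\end{equation}

\subsection{The conditional gradient step}

A \emph{CG step} on $\varphi_\lambda$ from $y\in\dom h$ computes
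\begin{equation}\label{cg}
w=c+\lambda(y-p),\qquad v\in F(w),\qquad
y^+=y+\min\Big\{1,\frac{G(w,y)}{\lambda D^2}\Big\}(v-y).
\end{equation}
The following estimates are standard; cf.\ \cite{Jaggi}.

\begin{lemma}[Progress of a CG step]\label{lem-cg}
Let $y^+$ be given by \eqref{cg} and write $G=G(w,y)$.
\begin{enumerate}[\rm (i)]
\item For all $\alpha\in[0,1]$ and $\lambda'\ge\lambda$,
\[
H_{\lambda'}(y^+)\le(1-\alpha)H_\lambda(y)+\tfrac12\alpha^2\lambda D^2
+\tfrac12(\lambda'-\lambda)\|y^+-p\|^2 .
\]
\item $G\le\max\{2H_\lambda(y),\,(2\lambda D^2H_\lambda(y))^{1/2}\}$.
\item With $\lambda$ fixed, an iterate with $G\le\epsilon$ is reached within
$\mathcal O(1+\lambda D^2/\epsilon)$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
By the convexity of $h$ and the choice of the stepsize,
\[
\varphi_\lambda(y^+)-\varphi_\lambda(y)
\le\min_{\alpha\in[0,1]}\{-\alpha G+\tfrac12\alpha^2\lambda D^2\}
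\le-\min\{G/2,\ G^2/(2\lambda D^2)\}.
\]
The first inequality gives (i), because $G\ge H_\lambda(y)$ and
$\min\varphi_{\lambda'}\ge\min\varphi_\lambda$. The second gives (ii). For (iii),
item (i) with $\alpha=2/(j+2)$, $j=0,1,\dots$, shows that
$H_\lambda\le2\lambda D^2/(j+2)$ after $j\ge1$ steps. Once $H_\lambda\le\epsilon$,
each step with $G>\epsilon$ lowers $H_\lambda$ by at least
$\min\{\epsilon/2,\epsilon^2/(2\lambda D^2)\}$.
\end{proof}

\section{A CG-based AL method with a sawtooth penalty}\label{sec-alg}

For $\omega=(x,z,c)\in\Omega:=\R^n\times Z\times\R^n$, let
\[
B(\omega):=(\nabla_x\ell(x,z)-c,\ -g(x),\ x).
\]
This is the sum of $(\cK,0)$ and a skew-symmetric linear map of norm one, so it is
monotone on $\Omega$. Algorithm~\ref{alg} uses the summable tolerances
$\epsilon_i:=1/(i\log^2(i+1))$ and one of two parameter rules:
\begin{itemize}
\item[(U)] \emph{universal parameters}: $\bar\Lambda_i=1/(8\log\log(i+15))$ and
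$\kappa_i=1/\log(i+2)$;
\item[(C)] \emph{constant parameters}: $\bar\Lambda_i\equiv\bar\Lambda\in(0,1/8]$ and
$\kappa_i\equiv\kappa\in(0,1]$.
\end{itemize}

\begin{algorithm}[ht]
\caption{A CG-based AL method with a sawtooth penalty for \eqref{problem}}\label{alg}
\begin{enumerate}[\textbf{Step} 1.]
\item Pick $\omega_1=(x_1,z_1,c_1)\in\Omega$ and $y_1\in\dom h$. Put
$\omega_0=\omega_1$, $\Lambda_0=\bar\Lambda_1$ and $i=1$.
\item (Smooth part.) Put $q_i=\Lambda_{i-1}(B(\omega_i)-B(\omega_{i-1}))$ and
$\Lambda_i=\min\{\Lambda_{i-1},\bar\Lambda_i\}$. Let $(x_{i+1},z_{i+1})$ be the
projection onto $\R^n\times Z$ of the first two blocks of
$\omega_i-\Lambda_iB(\omega_i)-q_i$. Halve $\Lambda_i$ and recompute this point as
long as the following test fails:
\begin{equation}\label{test}
\Lambda_i\|\cK(x_{i+1},z_{i+1})-\cK(x_i,z_i)\|
\le\tfrac18\|(x_{i+1},z_{i+1})-(x_i,z_i)\| .
\end{equation}
Then put $p_i=x_i+(\Lambda_{i-1}/\Lambda_i)(x_i-x_{i-1})$.
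\item (Sweep.) Set $(c,p,y)=(c_i,p_i,y_i)$ and $\lambda=e^{-i}\Lambda_i$. While
$\lambda<\Lambda_i$, update $y$ by one CG step \eqref{cg} and then set
$\lambda\leftarrow\min\{(1+\kappa_i)\lambda,\Lambda_i\}$.
\item (Safeguard.) If $G(c+\Lambda_i(y-p),y)>\epsilon_i$, take CG steps with
$\lambda=\Lambda_i$ until this gap is at most $\kappa_i\epsilon_i$.
\item (Multiplier.) Put $y_{i+1}=y$ and $c_{i+1}=c_i+\Lambda_i(y_{i+1}-p_i)$.
Increase $i$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

We call Steps 2--5 a \emph{cycle}. If $I=I(k)$ cycles are completed within the first
$k$ LMO calls, the last and the averaged outputs are
\[
y(k):=y_{I+1},\qquad
\bar y(k):=\frac{\sum_{i=1}^I\Lambda_iy_{i+1}}{\sum_{i=1}^I\Lambda_i}.
\]

\begin{remark}[Well-definedness and cost]
The trial points of Step 2 stay in a bounded set as $\Lambda_i\downarrow0$, so
\eqref{test} holds after finitely many halvings. Step 4 ends by
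Lemma~\ref{lem-cg}(iii), and in all cases
\begin{equation}\label{gap-tol}
G(c_{i+1},y_{i+1})\le\epsilon_i .
\end{equation}
The method stores a fixed number of vectors in $\R^n$ and $\R^m$. It evaluates $\cK$
once per cycle and once more per halving.
\end{remark}

Let $s_i:=\|\omega_i-\omega_{i-1}\|$. By \eqref{test} and $\Lambda_i\le1/8$, we have
$\|q_i\|\le s_i/4$ for all $i$. Hence the function
$W_i(\omega):=\|\omega_i-\omega\|^2-2\ip{q_i}{\omega_i-\omega}+\frac12s_i^2$
satisfies
\begin{equation}\label{W-equiv}
\tfrac34\|\omega_i-\omega\|^2+\tfrac14s_i^2\le W_i(\omega)
\le\tfrac54\|\omega_i-\omega\|^2+\tfrac34s_i^2 .
\end{equation}
The next lemma adapts the basic estimate of \cite{MT}.

\begin{lemma}[Progress of a cycle]\label{lem-cycle}
Under Assumption~\ref{assu}, there is $\nu_{i+1}\in\mathcal N_Z(z_{i+1})$ such that
the residual $R_{i+1}:=B(\omega_{i+1})+(0,\nu_{i+1},-y_{i+1})$ satisfies
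\begin{align}
\Lambda_i^2\|R_{i+1}\|^2&\le2(s_i^2+s_{i+1}^2),\label{res}\\
W_{i+1}(\omega)&\le W_i(\omega)-\tfrac14(s_i^2+s_{i+1}^2)
-2\Lambda_i\ip{R_{i+1}}{\omega_{i+1}-\omega}\qquad\forall\,\omega\in\Omega.
\label{W-any}
\end{align}
If $\omega^*=(x^*,z^*,c^*)$ comes from any KKT point, then
\begin{equation}\label{W-star}
W_{i+1}(\omega^*)\le W_i(\omega^*)-\tfrac14(s_i^2+s_{i+1}^2)
+2\Lambda_i\ip{c_{i+1}-c^*}{y_{i+1}-x^*}.
\end{equation}
\end{lemma}
\begin{proof}
Steps 2 and 5 say that
$\omega_{i+1}+\Lambda_i(0,\nu_{i+1},-y_{i+1})=\omega_i-\Lambda_iB(\omega_i)-q_i$ for
some $\nu_{i+1}\in\mathcal N_Z(z_{i+1})$. Equivalently,
\[
\omega_{i+1}-\omega_i+\Lambda_iR_{i+1}=q_{i+1}-q_i .
\]
Thus $\Lambda_i\|R_{i+1}\|\le\frac54s_{i+1}+\frac14s_i$, which gives \eqref{res}. To
obtain \eqref{W-any}, take the inner product with $2(\omega_{i+1}-\omega)$ and use
$2|\ip{q_i}{\omega_{i+1}-\omega_i}|\le\frac14(s_i^2+s_{i+1}^2)$. Finally,
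$B(\omega^*)+(0,g(x^*),-x^*)=0$ and $g(x^*)\in\mathcal N_Z(z^*)$. The monotonicity of
$B$ and $\mathcal N_Z$ therefore yields
$\ip{R_{i+1}}{\omega_{i+1}-\omega^*}\ge-\ip{c_{i+1}-c^*}{y_{i+1}-x^*}$, and
\eqref{W-star} follows.
\end{proof}

\begin{theorem}[Global convergence and worst-case rate]\label{thm-global}
Let Assumption~\ref{assu} hold and run Algorithm~\ref{alg} with rule {\rm(U)} or
{\rm(C)}.
\begin{enumerate}[\rm (i)]
\item There are a bounded set and a constant $L$, depending only on the problem and
$\omega_1$, such that all $\omega_i$ lie in this set and
$\Lambda_i\ge\min\{\bar\Lambda_i,1/(16L)\}$.
\item The sequence $\{\omega_i\}$ converges to
$(\tilde x,\tilde z,\nabla_x\ell(\tilde x,\tilde z))$ for some KKT point
$(\tilde x,\tilde z)$.
\item $\err(\bar y(k))=\mathcal O(\log^2k/\sqrt k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{three} and \eqref{gap-tol}, the inner product in \eqref{W-star} is at
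most $\epsilon_i$. Hence
\begin{equation}\label{fejer}
W_{i+1}(\omega^*)\le W_i(\omega^*)-\tfrac14(s_i^2+s_{i+1}^2)+\tfrac14\epsilon_i .
\end{equation}
By \eqref{W-equiv}, the iterates and all trial points of Step 2 then lie in a bounded
set that does not depend on the parameter rule. If $L$ is a Lipschitz constant of
$\cK$ on this set, only values $\Lambda_i>1/(8L)$ are halved. The lower bound follows
by induction.

(ii) We have $\sum_is_i^2<\infty$ by \eqref{fejer} and $\sum_i\Lambda_i^2=\infty$ by
(i). By \eqref{res}, there is a subsequence along which $R_i\to0$ and
$\omega_i\to\tilde\omega=(\tilde x,\tilde z,\tilde c)$. The three blocks of $R_i$
show that $\tilde c=\nabla_x\ell(\tilde x,\tilde z)$, that
$g(\tilde x)\in\mathcal N_Z(\tilde z)$, and that $y_i\to\tilde x$ along this
subsequence. Then \eqref{gap-tol} gives $G(\tilde c,\tilde x)=0$, so
$(\tilde x,\tilde z)$ is a KKT point. Now \eqref{fejer} holds with $\tilde\omega$ in
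place of $\omega^*$. Thus $W_i(\tilde\omega)$ converges, and its limit is zero.

(iii) Fix $z\in Z$ and $c\in\R^n$, and let $\omega=(x^*,z,c)$. We use the convexity
of $\ell(\cdot,z_{i+1})$, the inequalities $\ell(x^*,z_{i+1})\le f(x^*)$ and
$\ip{\nu_{i+1}}{z_{i+1}-z}\ge0$, and then \eqref{gap-tol}. They give
\begin{align*}
\ip{R_{i+1}}{\omega_{i+1}-\omega}
&\ge\ell(x_{i+1},z)-f(x^*)+\ip{c_{i+1}}{x^*-y_{i+1}}+\ip c{y_{i+1}-x_{i+1}}\\
&\ge\ell(x_{i+1},z)+h(y_{i+1})-L^*+\ip c{y_{i+1}-x_{i+1}}-\epsilon_i .
\end{align*}
Let $\bar y=\bar y(k)$, let $\bar x$ be the same average of the $x_{i+1}$, and put
$A_I:=\sum_{i\le I}\Lambda_i$. Summing \eqref{W-any} and using Jensen's inequality,
we get, uniformly for bounded $(z,c)$,
\[
\ell(\bar x,z)+h(\bar y)-L^*+\ip c{\bar y-\bar x}\le\mathcal O(1/A_I).
\]
Choose $c=\nabla_x\ell(\bar y,z)$, so that
$\ell(\bar x,z)+\ip c{\bar y-\bar x}\ge\ell(\bar y,z)$. Maximizing over $z\in Z$ with
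$\|z\|\le\|z^*\|+1$ gives
\[
f(\bar y)+h(\bar y)-L^*+(\|z^*\|+1)\|\Pi g(\bar y)\|\le\mathcal O(1/A_I).
\]
The KKT conditions imply $f(\bar y)+h(\bar y)-L^*\ge-\|z^*\|\|\Pi g(\bar y)\|$, so
$\err(\bar y)=\mathcal O(1/A_I)$.

Cycle $i$ makes $\mathcal O(i/\kappa_i)$ LMO calls in Step 3 and
$\mathcal O(1/(\kappa_i\epsilon_i))$ in Step 4. Thus $k=\mathcal O(I^2\log^3I)$.
Since $1/A_I=\mathcal O(\log\log I/I)$ by (i), the claim follows.
\end{proof}

\section{Root-exponential convergence of Algorithm~\ref{alg}}\label{sec-rate}

Let $V$ be the linear span of $F(c^*)-x^*$ and let $U:=V^\perp$. When $h$ is the
indicator function of a set, $F(c^*)$ is the face exposed by $c^*$. Then $V$ consists
of the directions along this face and $U$ of the directions across it.

\begin{assumption}[Regularity]\label{assu-reg}
There are constants $M,\mu>0$ and $\delta\in(0,D]$ such that:
\begin{enumerate}[\rm (i)]
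\item {\rm(Stability)} $\|(x,z)-(x^*,z^*)\|\le M\|\xi\|$ whenever $\xi\in T(x,z)$ and
$\|\xi\|\le1/M$.
\item {\rm(Strict complementarity)} $x^*+a\in F(c^*)$ for all $a\in V$ with
$\|a\|\le\delta$.
\item {\rm(Growth across the face)} $G(c^*,y)\ge\mu\|P_U(y-x^*)\|^2$ for all
$y\in\dom h$.
\end{enumerate}
\end{assumption}

Item (i) is Rockafellar's condition for linear convergence of the proximal method of
multipliers \cite{Rock76}. It implies that the KKT point is unique. Item (ii) says
that $x^*$ lies in the relative interior of $F(c^*)$. The algorithm uses none of $V$,
$M$, $\mu$ and $\delta$.

\subsection{Analysis of one sweep}

We first describe the idea. At distance $r$ from the solution, a gap of order $r^2$
produces stepsizes of order $r^2/\lambda$. Correcting the $U$-component of $y$
requires stepsizes whose sum is of order one, and this takes about $r^{-2}$ steps if
$\lambda$ is of order one. If $\lambda$ is of order $r^2$, the stepsizes are large.
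They move $y$ far along the face, but they move the query $w$ very little, so the
$U$-component is still computed accurately. What remains is an error along the face.
CG reduces this error at a linear rate, which lets $\lambda$ grow geometrically.

\begin{proposition}[Accuracy of a sweep]\label{prop-sweep}
Let Assumptions~\ref{assu} and~\ref{assu-reg}{\rm(ii)--(iii)} hold. There are
$\theta_0\in(0,1/2)$ and $C>0$, depending only on $\delta$, $D$ and $\mu$, with the
following property. Suppose that
\begin{gather*}
0<\theta\le\theta_0,\qquad\kappa=\theta^{12},\qquad\theta\le\Lambda\le\mu/4,\qquad
0<r\le\theta^{14},\qquad0<\lambda_0\le\theta^3r^2,\\
\|p-x^*\|\le r,\qquad\|P_U(c-c^*)\|\le r,\qquad\|P_V(c-c^*)\|\le r^2/\theta .
\end{gather*}
Put $\lambda_j:=\min\{(1+\kappa)^j\lambda_0,\Lambda\}$, and let $N$ be the first
index with $\lambda_N=\Lambda$. Starting from any $y^0\in\dom h$, obtain $y^{j+1}$
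from $y^j$ by a CG step on $\varphi_{\lambda_j}$, and put
$w^j:=c+\lambda_j(y^j-p)$. Then:
\begin{enumerate}[\rm (i)]
\item $G(w^N,y^N)+G(c^*,y^N)+\|P_V(w^N-c^*)\|\le Cr^2$.
\item There is $\hat c$ with $\|\hat c-c\|\le C\theta r$ and
$G(\hat c,y^N)\le C\theta r^2$.
\item $\ip{w^N-c^*}{y^N-x^*}\le\|w^N-c\|^2/(4\mu)+C\theta r^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Replace $h$ by $G(c^*,x^*+\cdot)$, and subtract $x^*$ from all points and $c^*$ from
all multipliers. This changes neither the CG steps nor the gaps. We may thus assume
that $x^*=c^*=0$, that $h$ vanishes on the ball of radius $\delta$ in $V$, and that
$h(y)\ge\mu\|P_Uy\|^2$. Below, $C$ denotes constants depending only on
$\delta,D,\mu$, and $\theta_0$ is reduced finitely many times.

For $y\in\dom h$ and any $w$, Young's inequality gives
\begin{equation}\label{young}
|\ip{P_Uw}y|\le\tfrac12h(y)+\tfrac1{2\mu}\|P_Uw\|^2 .
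\end{equation}
We also have $G(w,y)=h(y)+\ip wy+G(w,0)$ and $G(w,0)\ge\delta\|P_Vw\|$. Therefore
\begin{equation}\label{G-low}
G(w,y)\ge\tfrac\delta2\|P_Vw\|-\|P_Uw\|^2/\mu\qquad\text{if }\|P_Vy\|\le\delta/2 .
\end{equation}
Let $v^j\in F(w^j)$ be the LMO output, and write
\[
G_j:=G(w^j,y^j),\qquad H_j:=H_{\lambda_j}(y^j),\qquad
b_j:=h(y^j)+\|P_Uw^j\|^2/\mu .
\]
Since $G_j=\ip{w^j}{y^j-v^j}+h(y^j)-h(v^j)$, applying \eqref{young} to $y^j$ and
$v^j$ gives
\begin{equation}\label{G-up}
G_j\le\ip{P_Vw^j}{y^j-v^j}+2b_j\le D\|P_Vw^j\|+2b_j .
\end{equation}
Finally, $H_j\ge\varphi_{\lambda_j}(y^j)-\varphi_{\lambda_j}(0)$ and \eqref{young}
give
\begin{equation}\label{H-low}
H_j\ge\frac12h(y^j)-\frac{r^2}{2\mu}-\frac{r^2}\theta\|P_Vy^j\|
+\frac{\lambda_j}2\big(\|y^j-p\|^2-r^2\big).
\end{equation}

{\bf Step 1: small penalties.} Since $\|y^j-p\|\le2D$, Lemma~\ref{lem-cg}(i) gives
\[
H_{j+1}\le(1-\alpha)H_j+(\alpha^2/2+2\kappa)\lambda_jD^2
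\qquad\forall\,\alpha\in[0,1].
\]
Take $\alpha=1$ for $j=0$ and $\alpha=2\sqrt\kappa$ afterwards. By induction,
$H_j\le D^2(\lambda_0+2\sqrt\kappa\lambda_j)$ for $j\ge1$. Let $j_1$ be the first
index with $\lambda_{j_1}\ge r^2/\theta^3$. Then $1\le j_1\le N$ and
$\lambda_{j_1}\le2r^2/\theta^3$. With Lemma~\ref{lem-cg}(ii) we obtain
\begin{equation}\label{j1}
H_{j_1}\le5D^2\theta^3r^2,\qquad G_{j_1}\le5D^2r^2 .
\end{equation}
Now \eqref{H-low} and $\|y^{j_1}\|\le D$ imply $\|y^{j_1}-p\|\le C\theta$. Hence
$\|P_Vy^{j_1}\|\le\delta/2$ and $\|P_Uw^{j_1}\|\le r+Cr^2/\theta^2\le2r$. By
\eqref{G-low}, $\|P_Vw^{j_1}\|\le K_0r^2$ for some $K_0=K_0(\delta,D,\mu)$.

{\bf Step 2: geometric growth of the penalty.} We show by induction that, for some
$K=K(\delta,D,\mu)\ge K_0$,
\begin{equation}\label{inv}
\|P_Vw^l\|\le Kr^2\qquad(j_1\le l\le N).
\end{equation}
The constant $K$ is chosen below, and $\theta_0$ is chosen after it, with
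$K\theta_0\le1$. Assume \eqref{inv} for $j_1\le l\le j$. For these $l$,
\begin{equation}\label{yV}
\|P_V(y^l-p)\|=\frac{\|P_V(w^l-c)\|}{\lambda_l}\le\frac{2r^2}{\theta\lambda_l},
\qquad\text{so}\qquad\|P_Vy^l\|\le3\theta^2 .
\end{equation}
Let $\bar h:=\max_{j_1\le l\le j}h(y^l)$. Then
$\|y^l-p\|^2\le4r^4/(\theta\lambda_l)^2+2\bar h/\mu+2r^2$. We sum
Lemma~\ref{lem-cg}(i) with $\alpha=0$, using \eqref{j1} and
$\sum_{l>j_1}(\lambda_l-\lambda_{l-1})/\lambda_l^2\le1/\lambda_{j_1}\le\theta^3/r^2$.
This gives
\begin{equation}\label{H-up}
H_l\le(5D^2+2)\theta r^2+\lambda_l(\bar h/\mu+r^2)\qquad(j_1\le l\le j).
\end{equation}
Because $\lambda_l\le\mu/4$, the bounds \eqref{H-low}, \eqref{yV} and \eqref{H-up}
imply $\bar h/2\le\bar h/4+Cr^2$. Also,
$\|P_Uw^j\|\le r+\Lambda((\bar h/\mu)^{1/2}+r)$. Consequently,
\begin{equation}\label{b-up}
\bar h\le K_1r^2\qquad\text{and}\qquad b_j\le K_1r^2,
\end{equation}
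where $K_1=K_1(\delta,D,\mu)$ \emph{does not depend on $K$}. We fix
$K:=\max\{K_0,44K_1/\delta\}$.

By \eqref{G-up}, $G_j\le(DK+2K_1)r^2$, which is at most $\lambda_jD^2$ for small
$\theta_0$. So, if $j<N$, the stepsize is $G_j/(\lambda_jD^2)$, and
\[
w':=c+\lambda_j(y^{j+1}-p)=w^j+(G_j/D^2)(v^j-y^j).
\]
The first inequality in \eqref{G-up} now gives
\[
\|P_Vw'\|^2\le\|P_Vw^j\|^2-G_j(G_j-4b_j)/D^2 .
\]
We distinguish two cases.
\begin{itemize}
\item If $\|P_Vw^j\|\ge20b_j/\delta$, then $G_j-4b_j\ge\frac\delta4\|P_Vw^j\|$ by
\eqref{G-low} and \eqref{yV}. Hence $\|P_Vw'\|\le(1-\delta^2/(32D^2))\|P_Vw^j\|$.
\item Otherwise, $G_j(G_j-4b_j)\ge-4b_j^2$ gives
$\|P_Vw'\|\le22b_j/\delta\le Kr^2/2$.
\end{itemize}
In both cases $\|P_Vw'\|\le(1-\delta^2/(32D^2))Kr^2$. Since
$w^{j+1}=w'+(\lambda_{j+1}/\lambda_j-1)(w'-c)$, we conclude for small $\theta_0$ that
\[
\|P_Vw^{j+1}\|\le(1+\theta^{12})\|P_Vw'\|+\theta^{11}r^2\le Kr^2 .
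\]
This proves \eqref{inv}. Thus \eqref{yV}--\eqref{b-up} and the bound $G_j\le Cr^2$
hold up to $j=N$, and (i) follows.

{\bf Step 3: large penalties.} Let $j_2$ be the first index with
$\lambda_{j_2}\ge\theta$. Then $j_1\le j_2\le N$ and $\lambda_{j_2}\le2\theta$. By
\eqref{yV}--\eqref{b-up},
\[
H_{j_2}\le C\theta r^2,\qquad\text{and}\qquad
\|y^j-p\|+\|w^j-c\|\le Cr\quad(j_2\le j\le N).
\]
Let $\hat y$ minimize $\varphi_{\lambda_{j_2}}$ and put
$\hat c:=c+\lambda_{j_2}(\hat y-p)$. By \eqref{H-id},
$G(\hat c,y^{j_2})\le C\theta r^2$ and $\|\hat y-y^{j_2}\|\le Cr$. In particular,
$\|\hat c-c\|\le C\theta r$.

For $j\ge j_2$ we have $G(\hat c,v^j)\le D\|\hat c-w^j\|\le Cr$, because
$G(w^j,v^j)=0$. The remaining stepsizes sum to at most
$Cr^2\sum_{j_2\le j<N}\lambda_j^{-1}\le Cr^2/(\theta\kappa)$. By the convexity of
$G(\hat c,\cdot)$ and $r\le\theta^{14}$,
\[
G(\hat c,y^N)\le G(\hat c,y^{j_2})+Cr^3/\theta^{13}\le C\theta r^2 .
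\]
This proves (ii).

For (iii), note that $\|y^N\|\le Cr$ and
$\ip{\hat c}{y^N}\le G(\hat c,y^N)-h(y^N)\le C\theta r^2-\mu\|P_Uy^N\|^2$. Since
$\|P_V(w^N-c)\|\le2r^2/\theta\le\theta r$, we obtain
\begin{align*}
\ip{w^N}{y^N}&=\ip{\hat c}{y^N}+\ip{c-\hat c}{y^N}+\ip{w^N-c}{y^N}\\
&\le C\theta r^2-\mu\|P_Uy^N\|^2+\|w^N-c\|\,\|P_Uy^N\|
\le C\theta r^2+\frac{\|w^N-c\|^2}{4\mu}.\qedhere
\end{align*}
\end{proof}

\subsection{The convergence rate}

Proposition~\ref{prop-sweep} requires the multiplier to be much more accurate along
$V$ than along $U$. By item (i), the updated multiplier again has this property. This
allows the sweeps to be chained.

\begin{theorem}[Root-exponential convergence]\label{thm-rate}
Let Assumptions~\ref{assu} and~\ref{assu-reg} hold, and run Algorithm~\ref{alg} from
any starting point.
\begin{enumerate}[\rm (i)]
\item Under rule {\rm(U)},
\[
\err(y(k))+\|y(k)-x^*\|=\mathcal O\big(\exp(-\sqrt k/\log k)\big).
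\]
\item There is $\gamma_0>0$, depending only on the problem and $\omega_1$, such that
under rule {\rm(C)} with $\bar\Lambda\le\gamma_0$ and
$\kappa\le(\gamma_0\bar\Lambda)^{12}$, there is $\gamma>0$ with
\[
\err(y(k))+\|y(k)-x^*\|=\mathcal O\big(\exp(-\gamma\sqrt k)\big).
\]
\end{enumerate}
In both cases, Step 4 takes CG steps in only finitely many cycles.
\end{theorem}
\begin{proof}
Write $W_i:=W_i(\omega^*)$ and $\theta_i:=\kappa_i^{1/12}$. The constants $C,C_1,C_2$
below depend only on the problem and on the bounded set in
Theorem~\ref{thm-global}(i). We will fix $\beta\in(0,1)$ in terms of these constants,
and then a small $\gamma_0\le\min\{\theta_0,\mu/4,1/(16L)\}$.

By Theorem~\ref{thm-global} and the uniqueness of the KKT point, $W_i\to0$, and
$\Lambda_i=\bar\Lambda_i$ for large $i$. Under either rule, we can thus choose $i_0$
such that for all $i\ge i_0$,
\begin{equation}\label{large-i}
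W_i\le\tfrac1{36},\quad\Lambda_i\le\tfrac\mu4,\quad\Lambda_{i-1}\le2\Lambda_i,\quad
\theta_i\le\gamma_0\Lambda_i,\quad\epsilon_i\le\theta_i^{29},\quad
e^{-i}\le2^{-i}\theta_i^3 .
\end{equation}
Define $r_i>0$ by $r_{i_0}:=1$ and $r_{i+1}^2:=(1-\beta\Lambda_i^2)r_i^2$. Then
$r_{i+1}^2\ge r_i^2/2$ and $r_i^2\ge2^{-i}$. We claim that
\begin{equation}\label{claim}
W_i\le r_i^2/36\qquad\text{and}\qquad\|P_V(c_i-c^*)\|\le r_i^2/\theta_i
\qquad\forall\,i\ge i_0 .
\end{equation}
This holds for $i=i_0$. Assume it for some $i$, and drop the index from $r_i$,
$\theta_i$ and $\Lambda_i$. By \eqref{W-equiv}, $\|c_i-c^*\|\le r$ and
$\|p_i-x^*\|\le\|x_i-x^*\|+2s_i\le r$. Hence, if $r\le\theta^{14}$, the sweep of
cycle $i$ meets all hypotheses of Proposition~\ref{prop-sweep}.

{\bf Step 1: the cycle has a small relative error.} We show that some $\hat c$
satisfies
\begin{equation}\label{relerr}
\begin{gathered}
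\|\hat c-c_{i+1}\|\le s_{i+1}+C\theta r,\qquad G(\hat c,y_{i+1})\le C\theta r^2,\\
\ip{c_{i+1}-c^*}{y_{i+1}-x^*}\le s_{i+1}^2/(4\mu)+C\theta r^2 .
\end{gathered}
\end{equation}
There are three cases.
\begin{enumerate}[\rm (I)]
\item $r>\theta^{14}$. Then $G(c_{i+1},y_{i+1})\le\epsilon_i\le\theta r^2$ by
\eqref{gap-tol} and \eqref{large-i}.
\item $r\le\theta^{14}$ and Step 4 takes CG steps. Then $\epsilon_i\le Cr^2$ by
Proposition~\ref{prop-sweep}(i). Hence
$G(c_{i+1},y_{i+1})\le\kappa_i\epsilon_i\le C\theta r^2$.
\item $r\le\theta^{14}$ and Step 4 takes no CG step. Then
$(c_{i+1},y_{i+1})=(w^N,y^N)$.
\end{enumerate}
In cases (I) and (II), \eqref{relerr} holds with $\hat c=c_{i+1}$ by \eqref{three}.
In case (III), it follows from Proposition~\ref{prop-sweep}(ii)--(iii).

{\bf Step 2: contraction.} By \eqref{BR}, there are $c'$ and $y'\in F(c')$ within
distance $C\sqrt\theta\,r$ of $\hat c$ and $y_{i+1}$, respectively. Since
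$-c'\in\partial h(y')$,
\[
\xi:=\cK(y',z_{i+1})+(-c',\nu_{i+1})\in T(y',z_{i+1}).
\]
Put $\Delta:=\|R_{i+1}\|+s_{i+1}+\sqrt\theta\,r$. The last block of $R_{i+1}$ is
$x_{i+1}-y_{i+1}$, so $\|y'-x_{i+1}\|\le C\Delta$. Comparing $\xi$ with the first two
blocks of $R_{i+1}$ then gives $\|\xi\|\le C\Delta$.

For $(x,z)$ in a bounded set, Assumption~\ref{assu-reg}(i) holds for all
$\xi\in T(x,z)$ after $M$ is enlarged. Hence
$\|(x_{i+1},z_{i+1})-(x^*,z^*)\|\le C\Delta$. The first block of $R_{i+1}$ then shows
that $\|c_{i+1}-c^*\|\le C\Delta$. By \eqref{W-equiv} and \eqref{res}, for some
$C_1\ge1$,
\[
W_{i+1}\le C_1\big(\Lambda^{-2}(s_i^2+s_{i+1}^2)+\theta r^2\big).
\]
On the other hand, \eqref{W-star}, \eqref{relerr} and $\Lambda\le\mu/4$ give
\[
W_{i+1}\le W_i-\tfrac18(s_i^2+s_{i+1}^2)+C\Lambda\theta r^2 .
\]
Set $\beta:=1/(32C_1)$. Combining the last two displays with \eqref{claim} yields
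\[
(1+4\beta\Lambda^2)W_{i+1}\le(1+C_2\Lambda\theta)\,r^2/36 .
\]
If $\gamma_0\le2\beta/C_2$, then
$1+C_2\Lambda\theta\le1+2\beta\Lambda^2\le(1+4\beta\Lambda^2)(1-\beta\Lambda^2)$.
Therefore $W_{i+1}\le r_{i+1}^2/36$. By \eqref{W-equiv} and \eqref{res}, we also
obtain
\begin{equation}\label{y-dist}
\|y_{i+1}-x^*\|\le\|x_{i+1}-x^*\|+\|R_{i+1}\|\le2r/\Lambda .
\end{equation}

{\bf Step 3: the multiplier along the face.} In case (III),
Proposition~\ref{prop-sweep}(i) gives $\|P_V(c_{i+1}-c^*)\|\le Cr^2$. In cases (I)
and (II), Assumption~\ref{assu-reg}(ii), \eqref{three} and \eqref{y-dist} give
\[
\delta\|P_V(c_{i+1}-c^*)\|\le G(c_{i+1},x^*)
\le G(c_{i+1},y_{i+1})+\|c_{i+1}-c^*\|\,\|y_{i+1}-x^*\|\le Cr^2/\Lambda .
\]
So in all cases $\|P_V(c_{i+1}-c^*)\|\le C\gamma_0r^2/\theta$. For small $\gamma_0$,
this is at most $r^2/(2\theta)\le r_{i+1}^2/\theta_{i+1}$. This proves \eqref{claim}.

{\bf Step 4: counting oracle calls.} Since $\{\Lambda_i\}$ is nonincreasing,
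$r_i^2\le\exp(-\beta(i-i_0)\Lambda_i^2)$, which decays faster than every power of
$1/i$. Cases (I) and (II) are therefore impossible for large $i$. In case (III),
$G(c^*,y_{i+1})\le Cr_i^2$. Since $h(y)-h(x^*)=G(c^*,y)-\ip{c^*}{y-x^*}$ and
$\Pi g(x^*)=0$, it follows from \eqref{y-dist} that
\[
\err(y_{i+1})+\|y_{i+1}-x^*\|
=\mathcal O\big(\Lambda_i^{-1}\exp(-\beta i\Lambda_i^2/2)\big).
\]
For large $i$, cycle $i$ makes $\mathcal O(i/\kappa_i)$ LMO calls. Under rule (C),
$k=\mathcal O(I^2)$, which gives (ii). Under rule (U), $k=\mathcal O(I^2\log I)$ and
$I\le k$. Thus $I\Lambda_I^2$ is at least a positive multiple of
$\sqrt{k/\log k}/(\log\log k)^2$, which gives (i).
\end{proof}

\section{Genericity of the regularity assumption}\label{sec-generic}

For $(a,b)\in\R^n\times\R^m$, let $(P_{a,b})$ denote problem \eqref{problem} with $f$
replaced by $f-\ip a\cdot$ and $g$ replaced by $g+b$. Its KKT points form the set
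$T^{-1}(a,b)$. A function is \emph{semialgebraic} if its graph is a finite union of
sets defined by finitely many polynomial equations and inequalities. We use two known
results.
\begin{itemize}
\item \emph{Mignot's theorem} \cite{Mignot}; see also \cite[Chapter 12]{RW}. A
maximal monotone operator $S$ on a Euclidean space is differentiable at almost every
interior point $\bar\xi$ of its domain. At such a point, $S(\bar\xi)$ is a singleton
$\{\bar u\}$, and $\sup_{u\in S(\xi)}\|u-\bar u\|=\mathcal O(\|\xi-\bar\xi\|)$ as
$\xi\to\bar\xi$.
\item \emph{Stratification} \cite{DM}. For a semialgebraic function on $\R^n$, there
is a finite partition of $\R^n$ into semialgebraic $C^2$ manifolds on each of which
the function is $C^2$.
\end{itemize}

\begin{theorem}[Generic root-exponential convergence]\label{thm-generic}
Let Assumption~\ref{assu}{\rm(i)--(ii)} hold. Suppose that $h$ is semialgebraic, or
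is the indicator function of a compact strongly convex set. Then for almost every
$(a,b)$, problem $(P_{a,b})$ either is infeasible or satisfies
Assumptions~\ref{assu} and~\ref{assu-reg}. In the latter case, Algorithm~\ref{alg}
with rule {\rm(U)} solves it with
$\err(y(k))=\mathcal O(\exp(-\sqrt k/\log k))$.
\end{theorem}
\begin{proof}
The vectors $b$ for which $(P_{a,b})$ is feasible form a convex set $\mathcal B$, and
its boundary is a null set. For each $a$, the optimal value is attained on
$\mathcal B$ and is a finite convex function of $b$ there. It is therefore
subdifferentiable on the interior of $\mathcal B$, so a KKT point exists whenever
$b\in\operatorname{int}\mathcal B$. By Mignot's theorem for $T^{-1}$,
Assumption~\ref{assu-reg}(i) holds for almost every
$(a,b)\in\R^n\times\operatorname{int}\mathcal B$.

Call a pair $(c,x)$ with $x\in F(c)$ \emph{bad} if
Assumption~\ref{assu-reg}(ii)--(iii) fails with $(c,x)$ in place of $(c^*,x^*)$. We
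claim that the bad pairs lie in a set $E$ that is a countable union of Lipschitz
images of subsets of $\R^{n-1}$. Granting this, every $(a,b)$ whose problem has a KKT
point with a bad pair $(c^*,x^*)$ lies in the image of $E\times\R^m$ under the map
\[
(c,x,\zeta)\mapsto\big(\nabla_x\ell(x,\Pi\zeta)-c,\ \zeta-\Pi\zeta-g(x)\big).
\]
This map is locally Lipschitz, so the image is a null set in $\R^{n+m}$. The theorem
then follows from Theorem~\ref{thm-rate}. It remains to prove the claim.

Suppose first that $h$ is semialgebraic. Then $d$ is semialgebraic. Let $\mathcal M$
be a manifold in a stratification for $d$, and let $\mathcal T_c$ be its tangent space
at $c\in\mathcal M$. If $x\in F(c)$, then $G(\cdot,x)$ is nonnegative, is $C^2$ on
$\mathcal M$, and vanishes at $c$. Its gradient along $\mathcal M$ at $c$ is thus
zero. This means that $F(c)$ lies in the affine space
\[
\mathcal A_c:=\nabla_{\mathcal M}d(c)+\mathcal T_c^\perp,
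\]
which has dimension $n-\dim\mathcal M$. Let $E_{\mathcal M}$ consist of the pairs
$(c,x)$ with $c\in\mathcal M$ and $x$ on the boundary of $F(c)$ in $\mathcal A_c$.
This set is semialgebraic, and its fibers over $\mathcal M$ have dimension less than
$n-\dim\mathcal M$. Hence $\dim E_{\mathcal M}<n$.

Now let $c\in\mathcal M$ and $x\in F(c)$ with $(c,x)\notin E_{\mathcal M}$. Then
$F(c)$ contains a neighborhood of $x$ in $\mathcal A_c$. So item (ii) holds, with
$V=\mathcal T_c^\perp$ and $U=\mathcal T_c$. For each small $u\in U$ there is
$c'\in\mathcal M$ with $c'=c+u+\mathcal O(\|u\|^2)$, and
$G(c',x)=\mathcal O(\|u\|^2)$. By \eqref{three} and the boundedness of $\dom h$,
there is $C$ such that
\[
0\le G(c',y)\le G(c,y)+\ip u{y-x}+C\|u\|^2\qquad\forall\,y\in\dom h .
\]
Taking $u=-tP_U(y-x)$ with a small fixed $t>0$ gives item (iii) with $\mu=t-Ct^2>0$.
We can therefore take $E=\bigcup_{\mathcal M}E_{\mathcal M}$.

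Suppose next that $h$ is the indicator function of a strongly convex set
$\mathcal C$. If $c\ne0$, then $F(c)$ is a singleton $\{x\}$, and
$G(c,y)\ge\mu\|y-x\|^2$ on $\mathcal C$ for some $\mu>0$ \cite[Lemma 2.1]{KAP}. If
$c=0$ and $x\in\operatorname{int}\mathcal C$, then $V=\R^n$. In neither case is the
pair bad, so we can take $E=\{0\}\times\operatorname{bd}\mathcal C$.
\end{proof}

For semidefinite programs, Assumption~\ref{assu-reg} follows from the familiar
conditions studied in \cite{AHO}. We include a direct proof. Here one LMO call is one
extreme eigenvector computation.

\begin{proposition}[Semidefinite programs]\label{prop-sdp}
Let $h$ be the indicator function of $\{X\succeq0:\tr X=1\}$, let $f$ be linear, and
let the constraints be $\mathcal AX=b$. Suppose that the KKT point $(X^*,z^*)$ is
unique and that $\operatorname{range}X^*=\ker S^*$, where
$S^*:=c^*-\lambda_{\min}(c^*)\mathrm{Id}$. Then Assumption~\ref{assu-reg} holds.
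\end{proposition}
\begin{proof}
Let $P$ be the projector onto $\ker S^*$ and let $Q:=\mathrm{Id}-P$. We have
$F(c^*)=\{X\in\dom h:X=PXP\}$, so item (ii) holds. For a unit vector $v$, the squared
distance from $vv^T$ to $F(c^*)$ is at most $2\|Qv\|^2$. By convexity,
$\operatorname{dist}(X,F(c^*))^2\le2\ip QX$ on $\dom h$. Since
$G(c^*,X)=\ip{S^*}X$ and $S^*$ dominates a positive multiple of $Q$, item (iii)
follows.

Suppose that item (i) fails. Then there are $\xi_j\in T(X_j,z_j)$ with $\xi_j\to0$
and $\|\xi_j\|=o(\rho_j)$, where $\rho_j:=\|(X_j,z_j)-(X^*,z^*)\|>0$. A maximal
monotone operator is locally bounded at any point where its value is a singleton
\cite[Chapter 12]{RW}. Applied to $T^{-1}$ at $0$, this gives $\rho_j\to0$. Passing
to a subsequence, we may assume that $(X_j-X^*,z_j-z^*)/\rho_j\to(Y,\zeta)\ne0$. Then
$\mathcal AY=0$ and $\tr Y=0$.

The perturbed KKT conditions give dual slack matrices $S_j$ with $S_jX_j=0$. Along a
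further subsequence, $(S_j-S^*)/\rho_j\to\Gamma:=\mathcal A^*\zeta-\tau\,\mathrm{Id}$
for some $\tau\in\R$. In the limit, $\Gamma X^*+S^*Y=0$. Hence $P\Gamma P=0$ and
$QY=-(S^*)^\dagger\Gamma X^*$, and in particular $QYQ=0$. It follows that
\[
0=\ip\zeta{\mathcal AY}-\tau\tr Y=\ip\Gamma Y
=-2\tr\big(\Gamma(S^*)^\dagger\Gamma X^*\big).
\]
Thus $Q\Gamma P=0$, so that $\Gamma=Q\Gamma Q$ and $Y=PYP$. But then
$(X^*+tY,z^*+t\zeta)$ is a KKT point for all small $t$, which contradicts uniqueness.
\end{proof}

\begin{remark}[Scope of the results]
The rates in Theorem~\ref{thm-rate} are asymptotic statements about a fixed problem,
and they assume an exact LMO. The index from which they apply depends on the problem
and can be very large, especially under rule (U). They therefore do not conflict with
worst-case lower bounds for LMO methods \cite{Jaggi,GL}. We have not optimized the
powers of $\theta$ in Proposition~\ref{prop-sweep}, and we have not tested the method
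numerically. We do not know whether a generic linear rate is possible with an LMO and
$\mathcal O(n+m)$ storage.
\end{remark}

\end{document}
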